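\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{On the Consistency of Equal Batch-Size Estimators in\\ Stochastic Gradient Descent: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference from averaged stochastic gradient descent (SGD) often rests on an estimate of its limiting covariance matrix. Singh, Shukla and Vats gave an error bound for the batch-means estimator with equal batch-sizes. We give a short, self-contained proof of their theorem under the same assumptions, with an explicit constant. One rearrangement of the SGD recursion writes the error of each iterate as a martingale difference, a telescoping term and a square-summable remainder. The martingale supplies the limit, and the triangle inequality controls the rest. The proof needs no auxiliary linear process, no products of matrices and no comparison with independent noise.
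\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) estimates the minimizer $\theta^*\in\mathbb{R}^d$ of an expected loss $F(\theta)=\E_{\zeta\sim\Pi}[f(\theta,\zeta)]$ from independent draws $\zeta_1,\zeta_2,\ldots$ from $\Pi$. Given a fixed starting point $\theta_0$ and learning rates $\eta_i>0$, the iterates and their average are
\begin{equation}\label{eq:sgd}
\theta_i=\theta_{i-1}-\eta_i\nabla f(\theta_{i-1},\zeta_i),\qquad \hat\theta_n=\frac1n\sum_{i=1}^n\theta_i .
\end{equation}
Put $A=\nabla^2F(\theta^*)$ and $S=\E[\nabla f(\theta^*,\zeta)\nabla f(\theta^*,\zeta)^\top]$. Under the conditions of \citet{pj}, $\sqrt n(\hat\theta_n-\theta^*)$ is asymptotically normal with covariance
\[
\Sigma=A^{-1}SA^{-1}.
\]

Batch-means methods estimate $\Sigma$ from the iterates alone. \citet{chen} and \citet{zhu} proved consistency for batches of increasing size, and \citet{guan} extended the estimators of the latter paper to manifolds. \citet[Theorem~1]{ssv} showed that batches of equal size suffice, and bounded the expected error. Their theorem is the subject of this paper.

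The proof of \citet{ssv} follows the route of \citet{chen}, as does that of \citet{zhu}. The iterates are first replaced by a linear auxiliary sequence. This sequence is expanded in the products $\prod_i(I-\eta_iA)$, and weighted sums of these products are compared with $A^{-1}$. The noise is then replaced by an independent sequence, whose fourth moments are expanded over four indices. Finally, a second expansion in matrix products bounds the error of linearization.

We avoid each of these steps by not solving the recursion at all. Instead we rearrange a single step into an expression for $A(\theta_i-\theta^*)$, and sum it over a batch. Every batch sum then equals a sum of martingale differences plus a small error. The only other tool is an elementary fourth-moment inequality, which serves for both the iterates and the noise. All estimates that we use are proved here.

The ingredients have precedents. Solving the recursion for the gradient and summing by parts is a standard way to study $\hat\theta_n$; see \citet{mb}. Splitting a sequence into a martingale difference and a telescoping term goes back to \citet{gordin}. Batch-means estimators are compared with those of a simpler process by \citet{damerdji} and \citet{fj}, who use Brownian motion, and by \citet{samsonov}, who use the driving noise of a linear stochastic approximation. The fourth-moment inequality is a version, with a cruder constant, of one in \citet{rio}, which has been applied to SGD iterates before \citep[see, e.g.,][]{cwww}. Our contribution is to show that these devices, applied batch by batch, yield the whole theorem.

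Section~\ref{sec:bm} defines the estimator and derives the key identity. Section~\ref{sec:main} states the assumptions and the theorem, and Section~\ref{sec:lugsail} records a consequence for the bias-reduced estimator. The proof of the theorem is in the Supplement, which follows the references.

\section{Batch-means estimator}\label{sec:bm}

\subsection{Equal batch-sizes}

For a batch-size $b_n$, let $a_n=\lfloor n/b_n\rfloor$. For $k=1,\ldots,a_n$, the $k$th batch is $B_k=\{(k-1)b_n+1,\ldots,kb_n\}$, and its mean is $\bar\theta_k=b_n^{-1}\sum_{i\in B_k}\theta_i$. The estimator is
\begin{equation}\label{eq:bm}
\hat\Sigma_{b_n}=\frac{b_n}{a_n}\sum_{k=1}^{a_n}(\bar\theta_k-\hat\theta_n)(\bar\theta_k-\hat\theta_n)^\top .
\end{equation}
We do not require $b_n$ to divide $n$.

\subsection{A telescoping identity}

Write $D_i=\theta_i-\theta^*$ and $\xi_i=\nabla F(\theta_{i-1})-\nabla f(\theta_{i-1},\zeta_i)$. Then \eqref{eq:sgd} reads
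\begin{equation}\label{eq:rec}
D_i=D_{i-1}-\eta_i\nabla F(\theta_{i-1})+\eta_i\xi_i .
\end{equation}
Take \eqref{eq:rec} at step $i+1$, divide by $\eta_{i+1}$ and rearrange. For $i\ge1$ this gives
\begin{equation}\label{eq:key}
AD_i=\xi_{i+1}+(G_i-G_{i+1})+\rho_i,
\end{equation}
where
\[
G_i=\frac{D_i}{\eta_i},\qquad
\rho_i=\Big(\frac1{\eta_{i+1}}-\frac1{\eta_i}\Big)D_i+\big(AD_i-\nabla F(\theta_i)\big).
\]

The role of each term is easy to see when $\eta_i=\eta i^{-\alpha}$, so that $D_i$ has size $i^{-\alpha/2}$. Over a batch, the noise adds up to size $b_n^{1/2}$. The second term telescopes and leaves size at most $n^{\alpha/2}$, which is smaller once $b_n\gg n^\alpha$. The two parts of $\rho_i$ have sizes $i^{\alpha/2-1}$ and $i^{-\alpha}$, and both are square-summable exactly when $1/2<\alpha<1$.

\section{Main results}\label{sec:main}

\subsection{Notations and assumptions}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix; the latter dominates the operator norm $\|\cdot\|_{\rm op}$. For a random vector or matrix, $\|X\|_p=(\E\|X\|^p)^{1/p}$. Conditional expectation given $\zeta_1,\ldots,\zeta_i$ is denoted by $\E_i$. Constants in $O(\cdot)$ may depend on the problem, meaning $f,\Pi,\theta_0$ and the constants below, but not on any index or batch-size.

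The following conditions are taken from \citet{ssv}.
\begin{itemize}
\item[(A1)] $F$ is continuously differentiable and strongly convex with parameter $M>0$, and $\nabla F$ is $L_F$-Lipschitz. The Hessian $A$ exists, and $\|A(\theta-\theta^*)-\nabla F(\theta)\|\le L_1\|\theta-\theta^*\|^2$ for all $\theta$.
\item[(A2)] The noise satisfies
\begin{itemize}
\item[(i)] $\E_{i-1}\xi_i=0$;
\item[(ii)] $\E_{i-1}[\xi_i\xi_i^\top]=S+\mathcal H(D_{i-1})$, where $\|\mathcal H(D)\|_{\rm op}\le\sigma_1\|D\|+\sigma_2\|D\|^2$;
\item[(iii)] $\E_{i-1}\|\xi_i\|^4\le\sigma_3+\sigma_4\|D_{i-1}\|^4$.
\end{itemize}
\item[(A3)] $\eta_i=\eta i^{-\alpha}$ with $\eta>0$ and $1/2<\alpha<1$. As $n\to\infty$, $b_n/n^{\alpha}\to\infty$ and $b_n/n\to0$.
\end{itemize}
The original form of (A2) also bounds $\tr\mathcal H$, and imposes regularity on $f$ in order to obtain (i). We need neither addition. Assumption (A1) implies that $A$ is symmetric with $\|A^{-1}\|_{\rm op}\le1/M$. As in \citet{ssv}, set
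\[
C_d=\max\big\{L_F,\,L_1,\,\sigma_1^{2/3},\,\sqrt{\sigma_2},\,\sqrt{\sigma_3},\,\sigma_4^{1/4},\,\tr(S)\big\},
\]
and let $p_n\lesssim q_n$ mean that, for some constant $c$, $p_n\le cq_n$ for all large $n$. Note that $C_d\ge L_F\ge M>0$.

\subsection{Consistency of the estimator}

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A3) hold. Then for all sufficiently large $n$,
\begin{equation}\label{eq:main}
\E\|\hat\Sigma_{b_n}-\Sigma\|\le\frac{40\,C_d}{M^2}\Big(a_n^{-1/2}+(M\eta)^{-1/2}\,b_n^{-1/2}n^{\alpha/2}\Big).
\end{equation}
In particular, with an implied constant depending only on $M$ and $\eta$,
\begin{equation}\label{eq:ssv}
\begin{split}
\E\|\hat\Sigma_{b_n}-\Sigma\|\lesssim{}& C_d^2n^{-\alpha/2}a_n^{-1/4}+C_d^3n^{-\alpha}+C_da_n^{-1/2}+C_db_n^{\alpha-1}\\
&+C_db_n^{-1/2}n^{\alpha/2}+C_da_n^{-1}+C_d^4n^{-2\alpha}b_n .
\end{split}
\end{equation}
\end{theorem}
\begin{proof}
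Supplement~\ref{sec:proof} proves \eqref{eq:main}. Up to constants, its two terms are the third and fifth terms of \eqref{eq:ssv}, and the other five terms are nonnegative.
\end{proof}

Inequality \eqref{eq:ssv} is Theorem~1 of \citet{ssv}. The five extra terms are of lower order under (A3), so the two bounds give the same rate. Taking $b_n$ of order $n^{(1+\alpha)/2}$ balances \eqref{eq:main} and gives an error of $O(n^{-(1-\alpha)/4})$.

\begin{remark}
How large $n$ must be depends on the problem and on the sequence $(b_n)$. Dependence on the problem is unavoidable, even in \eqref{eq:ssv}. Take $d=1$, $\theta_0=1$ and $f(\theta,\zeta)=L\theta^2/2$ with $L\ge1$, so that we may choose $M=1$ and $C_d=L$. Then $\Sigma=0$ and $\theta_i=\prod_{j\le i}(1-L\eta_j)$. For fixed $n>b_n$, the estimator is a polynomial of degree $2n$ in $L$, while the right side of \eqref{eq:ssv} has degree four.
\end{remark}

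\begin{remark}
The proof also bypasses two steps in the arXiv supplement of \citet{ssv} that need further justification. Their Lemma~2 uses $\E\|\xi_i+\nabla f(\theta^*,\zeta_i)\|^4=O(i^{-2\alpha})$, a Lipschitz-type property of the stochastic gradient that is not listed in (A2). Their display (37) takes $a_n^{-1}\sum_{k\le a_n}k^{-2\alpha}$ to be of order $a_n^{-2\alpha}$, whereas it is of order $a_n^{-1}$. Theorem~\ref{thm:main} confirms that their conclusion holds as stated.
\end{remark}

\section{Bias-reduced estimation}\label{sec:lugsail}

To offset negative bias, \citet{ssv} use the lugsail estimator $\hat\Sigma_{L,b_n}=2\hat\Sigma_{2b_n}-\hat\Sigma_{b_n}$ of \citet{vf}. As they observe, it inherits the error bound.

\begin{corollary}
Under (A1)--(A3), for all sufficiently large $n$, $\E\|\hat\Sigma_{L,b_n}-\Sigma\|$ is at most five times the right side of \eqref{eq:main}.
\end{corollary}
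\begin{proof}
The batch-size $2b_n$ satisfies (A3) and eventually gives at least $a_n/4$ batches. Its bound in \eqref{eq:main} is therefore at most twice that for $b_n$. Apply the triangle inequality to $2(\hat\Sigma_{2b_n}-\Sigma)-(\hat\Sigma_{b_n}-\Sigma)$.
\end{proof}

\section{Discussion}

The condition $b_n\gg n^\alpha$ is usually explained by the decay of correlation between batches. Our proof never estimates these correlations. The memory of the process enters through the two endpoint values of $G_i$ in each batch, and the condition says that these are small compared with the accumulated noise. Since we bound the interaction between the two by the Cauchy--Schwarz inequality, we do not claim that the rate in \eqref{eq:main} is optimal. Faster rates for a de-biased estimator are obtained by \citet{wei}.

\begin{thebibliography}{99}

\bibitem[Chen et~al.(2026)]{cwww}
J.~Chen, W.~Wang, Z.~Wei and W.~B. Wu.
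Attention to quantiles: Statistical theory for regularized SGD.
arXiv:2612.02713, 2026.

\bibitem[Chen et~al.(2020)]{chen}
X.~Chen, J.~D. Lee, X.~T. Tong and Y.~Zhang.
Statistical inference for model parameters in stochastic gradient descent.
\emph{Annals of Statistics}, 48:251--273, 2020.

\bibitem[Damerdji(1995)]{damerdji}
H.~Damerdji.
Mean-square consistency of the variance estimator in steady-state simulation output analysis.
\emph{Operations Research}, 43:282--291, 1995.

\bibitem[Flegal and Jones(2010)]{fj}
J.~M. Flegal and G.~L. Jones.
Batch means and spectral variance estimators in Markov chain Monte Carlo.
\emph{Annals of Statistics}, 38:1034--1070, 2010.

\bibitem[Gordin(1969)]{gordin}
M.~I. Gordin.
The central limit theorem for stationary processes.
\emph{Doklady Akademii Nauk SSSR}, 188:739--741, 1969.

\bibitem[Guan et~al.(2026)]{guan}
J.~Guan, L.~Jiang and S.~Na.
Online covariance estimation for averaged stochastic gradient descent on Riemannian manifolds.
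arXiv:2610.33419, 2026.

\bibitem[Moulines and Bach(2011)]{mb}
E.~Moulines and F.~Bach.
Non-asymptotic analysis of stochastic approximation algorithms for machine learning.
In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem[Polyak and Juditsky(1992)]{pj}
B.~T. Polyak and A.~B. Juditsky.
Acceleration of stochastic approximation by averaging.
\emph{SIAM Journal on Control and Optimization}, 30:838--855, 1992.

\bibitem[Rio(2009)]{rio}
E.~Rio.
Moment inequalities for sums of dependent random variables under projective conditions.
\emph{Journal of Theoretical Probability}, 22:146--163, 2009.

\bibitem[Samsonov et~al.(2025)]{samsonov}
S.~Samsonov, M.~Sheshukova, E.~Moulines and A.~Naumov.
Statistical inference for linear stochastic approximation with Markovian noise.
arXiv:2505.19102, 2025.

\bibitem[Singh et~al.(2025)]{ssv}
R.~Singh, A.~Shukla and D.~Vats.
On the utility of equal batch sizes for inference in stochastic gradient descent.
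\emph{Journal of Machine Learning Research}, 26(258):1--41, 2025. arXiv:2303.07706.

\bibitem[Vats and Flegal(2022)]{vf}
D.~Vats and J.~M. Flegal.
Lugsail lag windows for estimating time-average covariance matrices.
\emph{Biometrika}, 109:735--750, 2022.

\bibitem[Wei et~al.(2026)]{wei}
Z.~Wei, W.~Zhu, J.~Lyu and W.~B. Wu.
Refining covariance matrix estimation in stochastic gradient descent through bias reduction.
arXiv:2604.21203, 2026.

\bibitem[Zhu et~al.(2023)]{zhu}
W.~Zhu, X.~Chen and W.~B. Wu.
Online covariance matrix estimation in stochastic gradient descent.
\emph{Journal of the American Statistical Association}, 118:393--404, 2023.

\end{thebibliography}

\appendix
\section*{Supplementary material}

Throughout, (A1)--(A3) are in force and $C=C_d$.

\section{Moment bounds}

\begin{lemma}\label{lem:four}
If random vectors $X,Y$ have finite fourth moments and $\E(Y\mid X)=0$, then
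\[
\|X+Y\|_4^2\le\|X\|_4^2+4\|Y\|_4^2 .
\]
\end{lemma}
\begin{proof}
Square the identity $\|X+Y\|^2=\|X\|^2+2X^\top Y+\|Y\|^2$. Using $|X^\top Y|\le\|X\|\|Y\|$ and $4\|X\|\|Y\|^3\le2\|X\|^2\|Y\|^2+2\|Y\|^4$, we get
\[
\|X+Y\|^4\le\|X\|^4+4\|X\|^2X^\top Y+8\|X\|^2\|Y\|^2+3\|Y\|^4 .
\]
The second term on the right has mean zero. By the Cauchy--Schwarz inequality, the mean of the others is at most $(\|X\|_4^2+4\|Y\|_4^2)^2$.
\end{proof}

\begin{lemma}\label{lem:mom}
All $D_i$ and $\xi_i$ have finite fourth moments, and the following hold.
\begin{itemize}
\item[(a)] $\|D_i\|_4^2\le5C\eta_i/M$ for all large $i$.
\item[(b)] There is $m_0$ such that $\|\sum_{i\in I}\xi_{i+1}\|_4\le3\sqrt{Cm}$ for every set $I$ of $m\ge m_0$ consecutive positive integers.
\end{itemize}
\end{lemma}
\begin{proof}
Let $u_i=\|D_i\|_4^2$. By (A2)(iii),
\begin{equation}\label{eq:xi}
\|\xi_i\|_4^2\le C+C^2u_{i-1}.
\end{equation}
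Since $\nabla F(\theta^*)=0$, strong convexity and the Lipschitz condition give
\[
\|D_{i-1}-\eta_i\nabla F(\theta_{i-1})\|^2\le(1-2M\eta_i+C^2\eta_i^2)\|D_{i-1}\|^2 .
\]
Apply Lemma~\ref{lem:four} to \eqref{eq:rec} with $Y=\eta_i\xi_i$. By induction every $u_i$ is finite, and
\[
u_i\le(1-2M\eta_i+5C^2\eta_i^2)\,u_{i-1}+4C\eta_i^2 .
\]
Divide by $\eta_i$, and note that $\eta_{i-1}/\eta_i=1+O(1/i)=1+o(\eta_i)$. For all large $i$ we have $M\eta_i<1$ and
\[
\frac{u_i}{\eta_i}-\frac{4C}{M}\le(1-M\eta_i)\Big(\frac{u_{i-1}}{\eta_{i-1}}-\frac{4C}{M}\Big).
\]
As $\sum_i\eta_i=\infty$, iterating gives $\limsup_i u_i/\eta_i\le4C/M$. This proves (a).

By (a) and \eqref{eq:xi}, $\|\xi_i\|_4^2\le2C$ for all but finitely many $i$. Adding the martingale differences one at a time with Lemma~\ref{lem:four},
\[
\Big\|\sum_{i\in I}\xi_{i+1}\Big\|_4^2\le4\sum_{i\in I}\|\xi_{i+1}\|_4^2\le8Cm+O(1),
\]
uniformly in $I$. This proves (b).
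\end{proof}

\section{Telescoping term and remainder}

Let $\gamma=\min\{\alpha,1-\alpha/2\}$, so that $1/2<\gamma<1$.

\begin{lemma}\label{lem:rem}
The terms in \eqref{eq:key} satisfy the following.
\begin{itemize}
\item[(a)] For all large $n$ and all $1\le i,j\le n+1$, $\ \|G_i-G_j\|_2\le5\sqrt{C/(M\eta_n)}$.
\item[(b)] Uniformly in $k,m\ge1$, $\ \sum_{i=(k-1)m+1}^{km}\|\rho_i\|_2=O(k^{-\gamma}m^{1-\gamma})$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mom}(a), $\|G_i\|_2^2\le5C/(M\eta_i)$ for all but finitely many $i$. Since $1/\eta_i$ increases to infinity, $\max_{i\le n+1}\|G_i\|_2^2\le5C/(M\eta_{n+1})$ for large $n$. Part (a) follows because $2\sqrt5<5$ and $\eta_{n+1}/\eta_n\to1$.

By (A1) and Lemma~\ref{lem:mom}(a),
\[
\|\rho_i\|_2\le O(i^{\alpha-1})\|D_i\|_2+L_1\|D_i\|_4^2=O(i^{\alpha/2-1}+i^{-\alpha})=O(i^{-\gamma}).
\]
For $1\le j\le m$ we have $(k-1)m+j\ge kj$. Hence the sum in (b) is $O\big(\sum_{j\le m}(kj)^{-\gamma}\big)=O(k^{-\gamma}m^{1-\gamma})$.
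\end{proof}

\section{Consistency of the batch-means estimator}\label{sec:proof}

\begin{proof}[Proof of \eqref{eq:main}]
Write $a=a_n$ and $b=b_n$, and let $n$ be large. We have $ab\le n$. By (A3), $a$, $b$ and $b\eta_n$ tend to infinity, and $a\le b$.

Summing \eqref{eq:key} over $B_k$ gives $bA(\bar\theta_k-\hat\theta_n)=W_k+R_k$, where
\[
W_k=\sum_{i\in B_k}\xi_{i+1},\qquad
R_k=\big(G_{(k-1)b+1}-G_{kb+1}\big)+\sum_{i\in B_k}\rho_i-bA(\hat\theta_n-\theta^*).
\]
Let $W$ and $R$ be the $d\times a$ matrices with columns $W_k/\sqrt{ab}$ and $R_k/\sqrt{ab}$. By \eqref{eq:bm}, $A\hat\Sigma_{b}A=(W+R)(W+R)^\top$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:split}
\E\|A\hat\Sigma_bA-S\|\le\E\|WW^\top-S\|+\big(2\|W\|_2+\|R\|_2\big)\|R\|_2 .
\end{equation}

\emph{The noise.} By Lemma~\ref{lem:mom}(b), $\|W_k\|_4\le3\sqrt{Cb}$ for every $k$, so $\|W\|_2\le3\sqrt C$. By (A2)(i) and (ii),
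\[
P_k:=\E_{(k-1)b+1}[W_kW_k^\top]=bS+\sum_{i\in B_k}\E_{(k-1)b+1}\mathcal H(D_i).
\]
Since $W_k$ is determined by $\zeta_1,\ldots,\zeta_{kb+1}$, the matrices $W_kW_k^\top-P_k$ are martingale differences in $k$. They are thus orthogonal in $L^2$, and $\|W_kW_k^\top-P_k\|_2\le\|W_k\|_4^2\le9Cb$. Also $\E\|\mathcal H(D_i)\|=O(i^{-\alpha/2})$ by Lemma~\ref{lem:mom}(a). Consequently,
\begin{equation}\label{eq:noise}
\begin{split}
\E\|WW^\top-S\|&\le\frac1{ab}\Big\|\sum_{k=1}^a(W_kW_k^\top-P_k)\Big\|_2+\frac1{ab}\sum_{i=1}^{ab}\E\|\mathcal H(D_i)\|\\
&\le\frac{9C}{\sqrt a}+O\big((ab)^{-\alpha/2}\big)\le\frac{10C}{\sqrt a},
\end{split}
\end{equation}
where the last step uses $(ab)^{-\alpha/2}\le a^{-\alpha}=o(a^{-1/2})$.

\emph{The error.} Sum \eqref{eq:key} over $1\le i\le n$. Lemma~\ref{lem:mom}(b) and Lemma~\ref{lem:rem}, with $k=1$ and $m=n$, yield
\[
\|nA(\hat\theta_n-\theta^*)\|_2\le3\sqrt{Cn}+O(n^{\alpha/2})+O(n^{1-\gamma})=(3+o(1))\sqrt{Cn}.
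\]
Now split $R$ according to the three terms of $R_k$, and apply Lemma~\ref{lem:rem} with $m=b$:
\begin{equation}\label{eq:error}
\begin{split}
\|R\|_2&\le5\sqrt{\frac{C}{Mb\eta_n}}+\frac{O(b^{1-\gamma})}{\sqrt{ab}}\Big(\sum_{k\ge1}k^{-2\gamma}\Big)^{1/2}+(3+o(1))\sqrt{\frac{Cb}{n}}\\
&\le5\sqrt{\frac{C}{Mb\eta_n}}+4\sqrt{\frac Ca}.
\end{split}
\end{equation}
Here we used $b/n\le1/a$, and the fact that the middle term is $o(a^{-1/2})$ because $\gamma>1/2$.

In particular $\|R\|_2\to0$, so $2\|W\|_2+\|R\|_2\le7\sqrt C$ for large $n$. Substituting \eqref{eq:noise} and \eqref{eq:error} into \eqref{eq:split},
\[
\E\|A\hat\Sigma_bA-S\|\le\frac{38C}{\sqrt a}+\frac{35C}{\sqrt{Mb\eta_n}} .
\]
Finally, $\hat\Sigma_b-\Sigma=A^{-1}(A\hat\Sigma_bA-S)A^{-1}$, $\|A^{-1}\|_{\rm op}\le1/M$ and $\eta_n=\eta n^{-\alpha}$. This gives \eqref{eq:main}.
\end{proof}

\end{document}
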